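# Variance Reduction under Random Reshuffling Matches Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Yuan, Mao and Yin proved that Prox-DFinito, a variance-reduced method for composite sums of $n$ functions, is as fast as gradient descent under random reshuffling. They left open whether reshuffling can reach the much better complexities of uniform-iid-sampling on general problems. We show that it can.

First, we give an accelerated Finito-type method that works under their assumptions, with one gradient per sample and epoch. In the convex scenario it improves their bound on the squared subgradient norm from $O(L^2/k)$ to $O(L^2/(n^2k^4))$, using $O(k+\log\log n)$ epochs. In the strongly convex scenario it improves the complexity from $O(n\kappa\log(1/\epsilon))$ to $O(n\log\log n+(n+\sqrt{n\kappa})\log(1/\epsilon))$. Second, for smooth problems their unmodified algorithm admits step-sizes of order $n/L$, and then has complexity $O((n+\kappa)\log(1/\epsilon))$. Third, a lower bound shows that zero-respecting methods with cyclic sampling or shuffling-once cannot attain the accelerated rate, however the order is chosen.

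## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x):=F(x)+r(x),\qquad F(x)=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$

with convex $L$-smooth components $f_i$ and a convex, possibly non-smooth regularizer $r$. For $\mu$-strongly convex problems we write $\kappa=L/\mu$.

Under uniform-iid-sampling, the complexity of (1) is well understood. Finito/MISO [2, 3, 4], SVRG [5] and SAGA [6] need $O((n+\kappa)\log(1/\epsilon))$ gradients. Acceleration replaces $\kappa$ by $\sqrt{n\kappa}$ [7, 8], and matching lower bounds are known [9, 10].

Implementations usually sample without replacement, and there the guarantees are weaker. Huang et al. [1] analyzed Prox-DFinito, a damped proximal Finito, with step-size at most $2/L$. Under random reshuffling they obtained the complexities $O(nL^2/\epsilon)$ and $O(n\kappa\log(1/\epsilon))$. They matched uniform sampling only for highly heterogeneous data visited in a special order, and posed the general case as a problem. Later bounds for shuffled SVRG and SARAH still contain the product $n\kappa$ [12, 13]; see Table 1.

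**Table 1.** Orders of gradient complexity, with initial errors treated as constants. As in [1], accuracy means squared (sub)gradient norm for convex problems and squared distance for strongly convex ones. RR stands for random reshuffling.

| Algorithm | Prox | Sampling | Convex | Strongly convex |
|---|---|---|---|---|
| Prox-DFinito [1] | Yes | RR | $nL^2/\epsilon$ | $n\kappa\log\frac1\epsilon$ |
| SVRG [11] | No | RR | $nL^2/\epsilon$ | $\min\{n\kappa,\sqrt n\kappa^{3/2}\}\log\frac1\epsilon$ † |
| SARAH/SVRG [12, 13] | No | RR | – | $n\kappa\log\frac1\epsilon$ |
| Katyusha [7, 23] | Yes | iid | $(n+\sqrt{nL}\,\epsilon^{-1/4})\log\frac L\epsilon$ | $(n+\sqrt{n\kappa})\log\frac1\epsilon$ |
| **DFinito (Theorem 3)** | No | RR | $n+L^2/\epsilon$ | $(n+\kappa)\log\frac1\epsilon$ |
| **Prox-AFinito (Theorems 1, 2)** ‡ | Yes | RR | $\sqrt{nL}\,\epsilon^{-1/4}$ | $\big(\frac n{\log(2+n/\kappa)}+\sqrt{n\kappa}\big)\log\frac1\epsilon$ |

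† For large $n$, as tabulated in [1]. ‡ Plus an additive $n\log\log n$.

### 1.1 Main results

- We introduce Prox-AFinito, which attains the accelerated rates of uniform sampling under random reshuffling (Theorems 1 and 2). It allows a general regularizer and needs no heterogeneity condition. This improves Theorem 2 and the reshuffling case of Theorem 3 in [1], and solves the problem posed there.
- For $r=0$, we prove that the algorithm of [1] itself matches uniformly sampled Finito once its step-size is raised to order $n/L$ (Theorem 3). This covers undamped Finito with permuted sampling, whose fast convergence was observed without proof in [2].
- We prove that the order must change between epochs. For $\kappa\ge n+1$, zero-respecting methods with a fixed order have complexity $\Omega\big(\sqrt{n\kappa\min\{n,\log(1/\epsilon)\}}\,\log(1/\epsilon)\big)$ (Theorem 4).

### 1.2 Other related works

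The closest recent result is due to Liu [14], who showed that reshuffled SGD is no worse than SGD for smooth convex sums with step-sizes of order $1/L$. Last-iterate versions appear in [15, 16]. Liu's theorem concerns plain SGD with $r=0$. Applied to the inner loop of SVRG, however, it yields an $O((n+\kappa)\log(1/\epsilon))$ method for $r=0$, which Catalyst [19] accelerates at the cost of extra logarithmic factors. Our results go beyond this consequence: they allow a regularizer, lose no multiplicative logarithm, and cover Finito itself. Earlier, Shamir [17] analyzed without-replacement SVRG for least squares with $n$ large relative to $\kappa$. Li and Sun [18] recently closed the analogous gap for non-accelerated coordinate descent.

We borrow several tools.

- The outer loop is an inexact accelerated proximal-point method [19, 20, 21], with the weight recursion of VRADA [8]. Certifying accuracy by MISO's lower model comes from [19]. Paying for a warm start with a Bregman term comes from RECAPP [22].
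- Small subgradients are obtained by recursive, or accumulative, regularization [23, 24].
- Freezing the gradient average during an epoch follows AVRG [25]. Lemma 1 combines the comparison of seen and unseen samples in [17] with the variance formula used in [26].
- Theorem 3 uses a Moreau envelope as a potential, as in [18, 27], and the swap coupling of [14, 28].
- Theorem 4 builds on Nesterov's quadratic chain [29], split into two parts as in [30].

The main new step is Lemma 3. A single reshuffled epoch produces a lower model accurate enough for acceleration, and the table it leaves is good enough to start the next epoch.

### 1.3 Notations

Let $[n]=\{1,\dots,n\}$ with $n\ge2$, and read $\log\log n$ as $\max\{1,\log\log n\}$. We write $\mathbf{prox}_{\alpha r}(x)=\arg\min_y\{\alpha r(y)+\frac12\|y-x\|^2\}$. The following holds throughout.

**Assumption 1 (Convex).** Every $f_i$ is convex and $L$-smooth, $r$ is proper, closed and convex, and $\Phi$ has a minimizer $x^\star$.

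Set $\Phi^\star=\Phi(x^\star)$ and $R=\|x^0-x^\star\|$, where $x^0$ is the initial point. We use the standard facts [29] that $I-\eta\nabla f_i$ is non-expansive for $0\le\eta\le2/L$ and that

$$\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\big(f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\big).\tag{2}$$

**Random reshuffling.** Each epoch follows a fresh, independent, uniform permutation $\tau$ of $[n]$. Sections 2 and 3 use this rule.

**Fixed orders.** All epochs follow one permutation $\pi$, which is either prescribed (cyclic sampling) or drawn at the start (shuffling-once).

## 2 Proximal Finito with Acceleration

The method stores a table $\boldsymbol g=(g_1,\dots,g_n)$ of gradients. Given a center $c$ and $\alpha>0$, one epoch approximates the proximal point

$$w=\arg\min\Psi,\qquad\Psi=F+r_c,\qquad r_c(x)=r(x)+\frac1{2\alpha}\|x-c\|^2.$$

> **Algorithm 1: Epoch$(c,\boldsymbol g,\alpha,\eta)$**
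>
> Set $u^0=c$ and $\bar g=\frac1n\sum_ig_i$, and draw $\tau$.
>
> **For** $t=1,\dots,n$, with $i=\tau(t)$:
> $$g_i^+=\nabla f_i(u^{t-1}),\qquad u^t=\mathbf{prox}_{\eta r_c}\big(u^{t-1}-\eta(g_i^+-g_i+\bar g)\big).$$
> **Return** $y=\mathbf{prox}_{\alpha r}\big(\frac1n\sum_i(c-\alpha g_i^+)\big)$ and $\boldsymbol g^+$.

The output $y$ is a Finito step with the common anchor $c$. Evaluating $\mathbf{prox}_{\eta r_c}$ takes one proximal step of $r$. An epoch therefore costs $n$ gradients, $n+1$ proximal steps and $O(nd)$ memory. Momentum is applied between epochs. Fix

$$\beta=\frac n{17280\,L}.$$

> **Algorithm 2: Prox-AFinito$(y^0,\boldsymbol g^0,A_0,N)$**
>
> Set $v^0=y^0$. **For** $k=1,\dots,N$:
> 1. $a_k=\sqrt{\beta A_{k-1}}$, $\ A_k=A_{k-1}+a_k$, $\ \alpha_k=2a_k^2/A_k$, $\ \eta_k=24\alpha_k/n$.
> 2. $c^k=(A_{k-1}y^{k-1}+a_kv^{k-1})/A_k$.
> 3. $(y^k,\boldsymbol g^k)=\text{Epoch}(c^k,\boldsymbol g^{k-1},\alpha_k,\eta_k)$.
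> 4. $v^k=v^{k-1}-a_k(c^k-y^k)/\alpha_k$.
>
> **Return** $(y^N,\boldsymbol g^N)$.

### 2.1 The bias of reshuffling

The analysis of Algorithm 2 handles the dependence within an epoch through one estimate.

**Lemma 1** (proof in Appendix A.1). *Let $e_1,\dots,e_n$ be fixed vectors with sum zero, and let $\sigma^2=\frac1n\sum_i\|e_i\|^2$. If the vector $\xi$ depends only on $\tau(1),\dots,\tau(t-1)$, then*

$$|\mathbb E\langle e_{\tau(t)},\xi\rangle|\le\frac{\sigma\,(\mathbb E\|\xi\|^2)^{1/2}}{\sqrt{n-t+1}}.$$

The factors $(n-t+1)^{-1/2}$ sum to at most $2\sqrt n$. The accumulated bias thus has the same order as the accumulated noise of iid sampling.

### 2.2 A lower-model certificate

We measure the error of a table at a point $x$ by

$$\mathcal E(\boldsymbol g,x)=\frac1{2Ln}\sum_{i=1}^n\|g_i-\nabla f_i(x)\|^2.\tag{3}$$

Since $-\nabla F(x^\star)\in\partial r(x^\star)$, inequality (2) gives $\frac1{2Ln}\sum_i\|\nabla f_i(x)-\nabla f_i(x^\star)\|^2\le\Phi(x)-\Phi^\star$. Hence

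$$\begin{aligned}\mathcal E(\boldsymbol g,x^\star)&\le2\mathcal E(\boldsymbol g,x)+2(\Phi(x)-\Phi^\star),\\ \mathcal E(\boldsymbol g,x)&\le2\mathcal E(\boldsymbol g,x^\star)+2(\Phi(x)-\Phi^\star).\end{aligned}\tag{4}$$

An epoch linearizes every component exactly once. Let $\ell_t(x)=f_{\tau(t)}(u^{t-1})+\langle g^+_{\tau(t)},x-u^{t-1}\rangle$ and define

$$M=\frac1n\sum_{t=1}^n\ell_t+r_c,\qquad\gamma=\Psi(w)-M(y).\tag{5}$$

Then $M\le\Psi$ and $y$ minimizes $M$, so the gap $\gamma$ is non-negative.

**Lemma 2** (proof in Appendix A.2). *Let $p=(c-y)/\alpha$. For every order $\tau$ and every $x$,*

$$\Phi(x)\ge\Psi(w)-\gamma+\mathcal E(\boldsymbol g^+,x)+\langle p,x-c\rangle+\frac\alpha2\|p\|^2,\tag{6}$$

$$\gamma\ge\mathcal E(\boldsymbol g^+,w)+\frac1{2\alpha}\|y-w\|^2.\tag{7}$$

**Lemma 3** (proof in Appendix A.3). *If $0<\eta\le1/(2L)$, then*

$$\mathbb E\gamma\le\frac{\mathbb E\|c-y\|^2+\|c-w\|^2}{2\eta n}+20\eta L\,\mathcal E(\boldsymbol g,w).\tag{8}$$

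## 3 Convergence Analysis

Let $w^k$ and $\gamma_k$ denote the proximal point and the gap of epoch $k$. They appear only in the analysis.

**Lemma 4** (proof in Appendix B.1). *If $0<A_0\le\beta$, Algorithm 2 satisfies*

$$\mathbb E\big[\Phi(w^N)-\Phi^\star+\gamma_N\big]\le\frac{\frac32\|y^0-x^\star\|^2+4A_0\,\mathcal E(\boldsymbol g^0,x^\star)}{A_N}.\tag{9}$$

We run Algorithm 2 in stages. For a $\mu$-strongly convex regularizer, put

$$h=\sqrt{\mu\beta},\quad B=\min\{\beta,1/\mu\},\quad N_\mu=\lceil84\max\{1,1/h\}\rceil,\quad J=\lceil\log_2\log_2n\rceil+1.$$

- A *warm stage* takes a point and a table, and runs $N_\mu$ epochs with $A_0=B$.
- A *cold stage* takes a point $y^0$, computes $g_i^0=\nabla f_i(y^0)$ in one pass, and runs $N_\mu+J$ epochs with $A_0=\min\{\beta,1/L\}$.

**Lemma 5** (proof in Appendix B.2). *Let $r$ be $\mu$-strongly convex, and let $Q(y,\boldsymbol g)=\|y-x^\star\|^2+B\,\mathcal E(\boldsymbol g,x^\star)$. The output of a stage satisfies*

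$$\mathbb E\,Q(y,\boldsymbol g)\le\frac{Q_{\rm in}}{32\max\{1,h\}},$$

*where $Q_{\rm in}=Q(y^0,\boldsymbol g^0)$ for a warm stage and $Q_{\rm in}=\|y^0-x^\star\|^2$ for a cold stage.*

### 3.1 The convex scenario

Choose an integer $k\ge1$. Set $x_0=x^0$, $r_0=r$ and

$$\mu_1=\frac L{nk^2},\qquad\mu_{s+1}=2\mu_s\max\{1,\mu_s\beta\}^{1/4},\qquad r_s=r_{s-1}+\frac{\mu_s}2\|\cdot-x_{s-1}\|^2.\tag{10}$$

Let $S$ be the last index with $\mu_S<L$. For $s=1,\dots,S$, obtain $(x_s,\boldsymbol g_s)$ by one stage on $F+r_s$ with parameter $\mu_s$. The first stage is cold and starts from $x_0$. Each later stage is warm and starts from the previous output. Finally, return

$$\hat x=\mathbf{prox}_{r/L}\big(x_S-\nabla F(x_S)/L\big).$$

The added quadratics merge into one, so a proximal step of $r_s$ costs one proximal step of $r$. The procedure does not need to know $R$.

**Theorem 1** (proof in Appendix C). *Under Assumption 1, this procedure makes $O(k+\log\log n)$ passes over the data, and*

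$$\mathbb E\min_{g\in\partial r(\hat x)}\|\nabla F(\hat x)+g\|^2\le\frac{25L^2R^2}{n^2k^4},\qquad\mathbb E\,\Phi(\hat x)-\Phi^\star\le\frac{7LR^2}{nk^2}.\tag{11}$$

The gradient complexity is therefore $O(n\log\log n+\sqrt{nLR}\,\epsilon^{-1/4})$ in the metric of [1]. For the objective error it is $O(n\log\log n+R\sqrt{nL/\epsilon})$.

### 3.2 The strongly convex scenario

**Assumption 2 (Strongly convex).** For some $0<\mu\le L$, either $r$ or every $f_i$ is $\mu$-strongly convex.

In the second case, which is that of [1], we move $\frac\mu2\|x\|^2$ from each $f_i$ into $r$. This preserves $\Phi$ and Assumption 1.

**Theorem 2** (proof in Appendix B.3). *Under Assumptions 1 and 2, let $x_S$ be the result of one cold stage from $x^0$ followed by $S-1$ warm stages. Then*

$$\mathbb E\|x_S-x^\star\|^2\le\big(32\max\{1,\sqrt{\mu\beta}\}\big)^{-S}R^2.$$

*For $\epsilon\le R^2/2$, the number of gradients needed to make this at most $\epsilon$ is*

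$$O\Big(n\log\log n+\Big(\frac n{\log(2+n/\kappa)}+\sqrt{n\kappa}\Big)\log\frac{R^2}\epsilon\Big).\tag{12}$$

**Remark 1.** If only $\Phi$ is $\mu$-strongly convex, the same scheme with $B=\beta$ has complexity $O(n\log\log n+(n+\sqrt{n\kappa})\log(R^2/\epsilon))$; see Appendix B.3.

### 3.3 DFinito with large step-sizes

Now let $r=0$. The algorithm of [1] stores $\boldsymbol z=(z_1,\dots,z_n)$, and its iterate is always the mean $\bar z$. On drawing index $i$ at time $t$, it sets

$$z_i\leftarrow x^{t-1}-\alpha\nabla f_i(x^{t-1}).\tag{13}$$

If an epoch turns $\boldsymbol z$ into $\hat{\boldsymbol z}$, the next one starts from $(1-\theta)\boldsymbol z+\theta\hat{\boldsymbol z}$. Let $z_i^\star=x^\star-\alpha\nabla f_i(x^\star)$ and $F^\star=F(x^\star)$.

**Theorem 3** (proof in Appendix D). *There are absolute constants $c_0,C_0>0$ with the following property. Let Assumption 1 hold with $r=0$, and let $1/L\le\alpha\le c_0n/L$ and $\theta\in(0,1]$. Then, for every $k\ge1$,*

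$$\frac1{kn}\sum_{t=0}^{kn-1}\mathbb E[F(x^t)-F^\star]\le\frac C{\theta\alpha k},\qquad C=C_0\Big(R^2+\frac{\|\boldsymbol z^0-\boldsymbol z^\star\|^2}{n^2}\Big).$$

*If $F$ is $\mu$-strongly convex, then also*

$$\mathbb E\|x^{kn}-x^\star\|^2\le\big(1-c_0\theta\min\{1,\alpha\mu\}\big)^kC.$$

The entries of Table 1 follow from $\alpha=c_0n/L$ and $\|\nabla F\|^2\le2L(F-F^\star)$. When $n<1/c_0$, the bounds of [1] already have these orders.

**Remark 2.** The constant $C$ depends on $\alpha$ through $\boldsymbol z^\star$. A short initialization removes this dependence. After the first $J$ epochs of a cold stage we have $A_J\ge\beta$ (Appendix B.2), so (4), (7) and (9) give $\mathbb E\,\mathcal E(\boldsymbol g,x^\star)\le8R^2/\beta$. Taking $z_i^0=x^0-\alpha(g_i-\bar g)$ then gives $\mathbb EC=O(R^2)$.

### 3.4 Comparison with the existing results

**Comparison with Prox-DFinito.** Theorems 1 and 2 use the assumptions, metrics and memory order of [1]. They also bound the objective error, for which [1] gives no rate. In the strongly convex scenario, the coefficient of $\log(1/\epsilon)$ falls by a factor of order at least $\min\{\kappa,\sqrt{n\kappa}\}$.

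**Comparison with uniform-iid-sampling.** Our complexities for the objective error and for strongly convex problems have the form of those of VRADA [8], including the additive $n\log\log n$. Our subgradient bound avoids the multiplicative logarithms of the iid bounds in [23, 31].

**Comparison with lower bounds.** For the objective error in high dimension, any randomized method needs $\Omega(n+R\sqrt{nL/\epsilon})$ oracle calls on convex problems. It needs $\Omega(n+\sqrt{n\kappa}\log(1/\epsilon))$ calls on strongly convex problems when $\kappa/n$ exceeds an absolute constant [9]. For $n\gg\kappa$, the term $n\log(1/\epsilon)/\log(n/\kappa)$ is necessary for the oblivious methods considered in [10]. One proximal gradient step turns a distance bound into an objective bound. So for small $\epsilon$, our results meet these lower bounds up to the additive $n\log\log n$.

## 4 Limits of Cyclic Sampling Orders

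Huang et al. showed that a well-chosen cyclic order matches uniform sampling on certain heterogeneous instances. We show that no choice of a fixed order reaches (12) on all instances.

Take $r=0$ and $x^0=0$. A method is *zero-respecting* if its query points and its output are supported on coordinates that were non-zero in some earlier gradient. Examples are Finito, SVRG, SAGA and their momentum variants, all initialized at zero. While visiting index $i$, the method may evaluate $\nabla f_i$ any finite number of times. Its fixed order may be random and may depend on the instance.

**Theorem 4** (proof in Appendix E). *Let $L>\mu>0$, and let $k\ge1$ and $1\le m\le n/2$ be integers. Put*

$$\kappa_m=1+\frac{2m(\kappa-1)}n,\qquad\rho=\frac{\sqrt{\kappa_m}-1}{\sqrt{\kappa_m}+1}.$$

*There are $L$-smooth, $\mu$-strongly convex quadratics $f_1,\dots,f_n$ with $R>0$ such that, after $k$ epochs, the output $x$ of every zero-respecting fixed-order method satisfies*

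$$\|x-x^\star\|^2\ge4^{-m}\rho^{4k}R^2.$$

*Consequently, for $\kappa\ge n+1$ and $\epsilon\le1/16$, guaranteeing $\mathbb E\|x-x^\star\|^2\le\epsilon R^2$ in every dimension requires*

$$nk=\Omega\Big(\sqrt{n\kappa\min\{n,\log(1/\epsilon)\}}\;\log(1/\epsilon)\Big).$$

For $\epsilon\le e^{-n}$ this is $\Omega(n\sqrt\kappa\log(1/\epsilon))$, which full-batch accelerated gradient descent attains. At such accuracies, random reshuffling is faster in the worst case than every fixed order by a factor of order $\sqrt n$.

## 5 Conclusion and Discussion

Variance reduction under random reshuffling attains the accelerated complexities of uniform sampling for composite convex and strongly convex sums. Zero-respecting methods with a fixed order do not attain the strongly convex one.

These results are theoretical, and we report no experiments. The constants are not optimized, and $c_0$ in Theorem 3 is very small. The convex bound of Theorem 3 concerns an average over iterates, and the instances of Theorem 4 have large dimension. We leave open whether Theorem 3 extends to $r\ne0$ without changing the algorithm, and whether the term $n\log\log n$ can be removed.

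# Appendix

## A One Reshuffled Epoch

### A.1 Proof of Lemma 1

Let $m=n-t+1$ and $\bar e=\frac1m\sum_{j\ge t}e_{\tau(j)}$. Given the first $t-1$ indices, the mean of $e_{\tau(t)}$ is $\bar e$. Hence $\mathbb E\langle e_{\tau(t)},\xi\rangle=\mathbb E\langle\bar e,\xi\rangle$. For $j\ne l$ we have $\mathbb E\langle e_{\tau(j)},e_{\tau(l)}\rangle=-\sigma^2/(n-1)\le0$, so $\mathbb E\|\bar e\|^2\le\sigma^2/m$. The Cauchy–Schwarz inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

Each index occurs once in the epoch, so (2) gives $\Psi(x)-M(x)\ge\mathcal E(\boldsymbol g^+,x)$. The model $M$ is $(1/\alpha)$-strongly convex with minimizer $y$. Therefore

$$\Psi(x)\ge\Psi(w)-\gamma+\frac1{2\alpha}\|x-y\|^2+\mathcal E(\boldsymbol g^+,x).$$

Taking $x=w$ gives (7). Subtracting $\frac1{2\alpha}\|x-c\|^2$ from both sides and using $y=c-\alpha p$ gives (6). ∎

### A.3 Proof of Lemma 3

Let $e_i=\nabla f_i(w)-g_i-(\nabla F(w)-\bar g)$. These vectors do not depend on $\tau$ and sum to zero. Their mean square satisfies $\sigma^2\le2L\,\mathcal E(\boldsymbol g,w)$.

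Fix $t$, write $i=\tau(t)$, and put $M_t(x)=\ell_t(x)+\langle\bar g-g_i,x-w\rangle+r_c(x)$. The point $u^t$ minimizes $M_t+\frac1{2\eta}\|\cdot-u^{t-1}\|^2$. So for all $x$,

$$M_t(x)+\frac{\|x-u^{t-1}\|^2-\|x-u^t\|^2}{2\eta}\ge M_t(u^t)+\frac{\|u^t-u^{t-1}\|^2}{2\eta}.\tag{A.1}$$

Smoothness, convexity and $L\le1/(2\eta)$ give

$$\ell_t(u^t)\ge f_i(w)+\langle\nabla f_i(w),u^t-w\rangle-\frac{\|u^t-u^{t-1}\|^2}{4\eta}.$$

Optimality of $w$ gives $r_c(u^t)\ge r_c(w)-\langle\nabla F(w),u^t-w\rangle$. The right side of (A.1) is thus at least

$$f_i(w)+r_c(w)+\langle e_i,u^t-w\rangle+\frac{\|u^t-u^{t-1}\|^2}{4\eta}.$$

Define $Z_t=-2\eta\langle e_i,u^{t-1}-w\rangle+2\eta^2\|e_i\|^2$. Young's inequality for $\langle e_i,u^t-u^{t-1}\rangle$ now yields, for every $\tau$ and $x$,

$$2\eta\big(f_i(w)+r_c(w)-M_t(x)\big)\le\|x-u^{t-1}\|^2-\|x-u^t\|^2+Z_t.\tag{A.2}$$

Let $\varrho^2=\max_{0\le t\le n}\mathbb E\|u^t-w\|^2$ and $s=\eta\sigma\sqrt n$. By Lemma 1,

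$$\sum_t|\mathbb EZ_t|\le4s\varrho+2s^2\le\tfrac12\varrho^2+10s^2.$$

At $x=w$ the left side of (A.2) is non-negative. Summing up to any time gives $\varrho^2\le\|c-w\|^2+\frac12\varrho^2+10s^2$. It follows that

$$\sum_t|\mathbb EZ_t|\le\|c-w\|^2+20s^2.$$

Finally, take $x=y$ in (A.2), which is allowed because (A.2) holds pathwise. Since $\sum_tM_t=nM$, summing gives $2\eta n\gamma\le\|y-c\|^2+\sum_tZ_t$. Taking expectations and using $s^2\le2n\eta^2L\,\mathcal E(\boldsymbol g,w)$ proves (8). ∎

## B Acceleration and Restarts

### B.1 Proof of Lemma 4

Set $w^0=x^\star$ and $\gamma_0=\mathcal E(\boldsymbol g^0,x^\star)+\|y^0-x^\star\|^2/(4\beta)$. Since $\alpha_k\le2\beta$, inequality (7) and this definition give

$$\gamma_k\ge\mathcal E(\boldsymbol g^k,w^k)+\frac{\|y^k-w^k\|^2}{4\beta}\qquad(k\ge0).\tag{B.1}$$

We show that the potential

$$P_k=A_k\big(\Phi(w^k)-\Phi^\star+4\gamma_k\big)+\tfrac12\|v^k-x^\star\|^2$$

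does not increase in expectation. This suffices, because $P_0$ is at most the numerator of (9).

Fix $k\ge1$. Write $A=A_{k-1}$, $a=a_k$, $p=(c^k-y^k)/\alpha_k$ and $\tilde p=(c^k-w^k)/\alpha_k$. The parameters satisfy

$$A_k\alpha_k=2a^2,\qquad a^2=\beta A,\qquad\eta_kL=\frac A{360A_k}.$$

Add (6) at $x=w^{k-1}$ with weight $A$ to (6) at $x=x^\star$ with weight $a$, and drop $a\,\mathcal E(\boldsymbol g^k,x^\star)\ge0$. We have $A_k\Psi(w^k)=A_k\Phi(w^k)+a^2\|\tilde p\|^2$ and $A_kc^k=Ay^{k-1}+av^{k-1}$. Hence

$$\begin{aligned}A\Phi(w^{k-1})+a\Phi^\star\ge{}&A_k(\Phi(w^k)-\gamma_k)+a^2(\|p\|^2+\|\tilde p\|^2)+A\,\mathcal E(\boldsymbol g^k,w^{k-1})\\&+A\langle p,w^{k-1}-y^{k-1}\rangle+a\langle p,x^\star-v^{k-1}\rangle.\end{aligned}$$

Because $v^k=v^{k-1}-ap$, the last term equals

$$\tfrac12\|v^k-x^\star\|^2-\tfrac12\|v^{k-1}-x^\star\|^2-\tfrac{a^2}2\|p\|^2.$$

By Young's inequality and (B.1),

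$$\begin{aligned}A\langle p,y^{k-1}-w^{k-1}\rangle&\le\tfrac{a^2}4\|p\|^2+\tfrac A\beta\|y^{k-1}-w^{k-1}\|^2\\&\le\tfrac{a^2}4\|p\|^2+4A\big(\gamma_{k-1}-\mathcal E(\boldsymbol g^{k-1},w^{k-1})\big).\end{aligned}$$

Combining these relations and weakening two non-positive terms gives

$$P_k-P_{k-1}\le5A_k\gamma_k-\tfrac{a^2}4(\|p\|^2+\|\tilde p\|^2)-A\big[\mathcal E(\boldsymbol g^{k-1},w^{k-1})+\mathcal E(\boldsymbol g^k,w^{k-1})\big].$$

Next decompose

$$g_i^{k-1}-\nabla f_i(w^k)=\big(g_i^{k-1}-\nabla f_i(w^{k-1})\big)+\big(\nabla f_i(w^{k-1})-g_i^k\big)+\big(g_i^k-\nabla f_i(w^k)\big).$$

With (B.1), this shows $\frac13\mathcal E(\boldsymbol g^{k-1},w^k)\le\mathcal E(\boldsymbol g^{k-1},w^{k-1})+\mathcal E(\boldsymbol g^k,w^{k-1})+\gamma_k$. Therefore

$$P_k-P_{k-1}\le6A_k\gamma_k-\tfrac{a^2}4(\|p\|^2+\|\tilde p\|^2)-\tfrac A3\mathcal E(\boldsymbol g^{k-1},w^k).\tag{B.2}$$

Condition on the first $k-1$ epochs, which fixes $c^k$, $w^k$ and $\boldsymbol g^{k-1}$. Lemma 3 with $\eta_kn=24\alpha_k$ gives

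$$6A_k\mathbb E\gamma_k\le\tfrac{a^2}4(\mathbb E\|p\|^2+\|\tilde p\|^2)+\tfrac A3\mathcal E(\boldsymbol g^{k-1},w^k).$$

So the right side of (B.2) has non-positive conditional mean. ∎

### B.2 Proof of Lemma 5

*Growth of the weights.* If $A_j\ge B'$ for some $0<B'\le\beta$, induction on $l$ gives $A_{j+l}\ge B'(1+l/3)^2$. We use $B'=\min\{h,h^2\}/\mu$, which is at most $\beta$.

In a warm stage, $A_1\ge\sqrt{\beta B}=B'$. In a cold stage, $A_0/\beta\ge1/n$ and $A_j/\beta\ge\sqrt{A_{j-1}/\beta}$. Hence $A_{J-1}\ge\beta/2$ and $A_J\ge\beta\ge B'$. In both cases the final weight satisfies

$$\mu A_N\ge\mu B'N_\mu^2/9\ge784\max\{1,h\}.$$

*The input.* In a cold stage, $\mathcal E(\boldsymbol g^0,x^\star)\le\frac L2\|y^0-x^\star\|^2$ and $A_0\le1/L$. So for either kind of stage, the numerator of (9) is at most $4Q_{\rm in}$.

*The output.* Let $y,\boldsymbol g,w,\gamma$ belong to the last epoch, and put $\Delta=\Phi(w)-\Phi^\star$. Both $M$ and $\Phi$ are $\mu$-strongly convex, so $\|y-w\|^2\le2\gamma/\mu$ and $\|w-x^\star\|^2\le2\Delta/\mu$. By (4) and (7), $\mathcal E(\boldsymbol g,x^\star)\le2(\gamma+\Delta)$. Since $B\le1/\mu$, we get $Q(y,\boldsymbol g)\le6(\gamma+\Delta)/\mu$. Lemma 4 now gives

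$$\mathbb EQ(y,\boldsymbol g)\le\frac{24Q_{\rm in}}{\mu A_N}\le\frac{Q_{\rm in}}{32\max\{1,h\}}.\qquad∎$$

### B.3 Proof of Theorem 2 and Remark 1

Applying Lemma 5 conditionally at each stage gives the stated rate. We have $\log(32\max\{1,h\})=\Omega(\log(2+n/\kappa))$. Hence $S=O\big(1+\log(R^2/\epsilon)/\log(2+n/\kappa)\big)$ stages suffice. They use $n(1+J+SN_\mu)$ gradients, and $N_\mu=O(1+\sqrt{\kappa/n})$. This proves (12).

For Remark 1, take $B=B'=\beta$ in Appendix B.2, so that $A_N\ge\beta N_\mu^2/9$. Bound $\|y-w\|^2\le4\beta\gamma$ by (B.1). Then $Q(y,\boldsymbol g)\le(10\beta+4/\mu)(\gamma+\Delta)$, and Lemma 4 gives

$$\mathbb EQ(y,\boldsymbol g)\le36(10+4/h^2)Q_{\rm in}/N_\mu^2\le Q_{\rm in}/14.$$

So $O(\log(R^2/\epsilon))$ stages suffice. ∎

## C Proof of Theorem 1

Let $\Phi_s=F+r_s$ have minimizer $x_s^\star$, with $x_0^\star=x^\star$, and put $d_s=\|x_s-x_s^\star\|$. Let $h_s,B_s$ be the parameters of stage $s$. Define $Q_0=R^2$ and $Q_s=d_s^2+B_s\mathcal E(\boldsymbol g_s,x_s^\star)$.

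**Changing the regularizer.** The point $x_s^\star$ is the image of $x_{s-1}$ under $\mathbf{prox}_{\Phi_{s-1}/\mu_s}$. This map is non-expansive and fixes $x_{s-1}^\star$, so $\|x_s^\star-x_{s-1}^\star\|\le d_{s-1}$. Put $\delta_s=\|x_{s-1}-x_s^\star\|$. The inequality $\Phi_s(x_s^\star)\le\Phi_s(x_{s-1}^\star)$ gives

$$0\le\Phi_{s-1}(x_s^\star)-\Phi_{s-1}(x_{s-1}^\star)\le\frac{\mu_s}2(d_{s-1}^2-\delta_s^2).$$

In particular $\delta_s\le d_{s-1}$. For $s\ge2$, apply (4) to $\Phi_{s-1}$, and use $B_s\mu_s\le1$ and $B_s\le B_{s-1}$. The input of stage $s$ then satisfies

$$Q_{\rm in}\le\delta_s^2+2B_{s-1}\mathcal E(\boldsymbol g_{s-1},x_{s-1}^\star)+d_{s-1}^2-\delta_s^2\le2Q_{s-1}.$$

For $s=1$ we have $Q_{\rm in}=\delta_1^2\le Q_0$. Lemma 5, applied conditionally, gives $\mathbb EQ_s\le\mathbb EQ_{s-1}/(16\max\{1,h_s\})$. Since $\mu_{s+1}^2=4\mu_s^2\max\{1,h_s\}$, we obtain for $0\le s\le S$

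$$(\mathbb Ed_s^2)^{1/2}\le4^{-s}R,\qquad\mu_{s+1}(\mathbb Ed_s^2)^{1/2}\le2^{-s}\mu_1R.\tag{C.1}$$

**A small subgradient at $x_S^\star$.** Optimality of $x_S^\star$ shows that $\xi=\sum_{s=1}^S\mu_s(x_{s-1}-x_S^\star)$ lies in $\partial\Phi(x_S^\star)$. The distance bounds above give $\|x_{s-1}-x_S^\star\|\le\sum_{j=s}^Sd_{j-1}$. Also $\sum_{s\le j}\mu_s\le2\mu_j$. Thus $\|\xi\|\le2\sum_{j=1}^S\mu_jd_{j-1}$. By Minkowski's inequality and (C.1),

$$(\mathbb E\|\xi\|^2)^{1/2}\le4\mu_1R.$$

**The last step.** The map $\mathcal T(x)=\mathbf{prox}_{r/L}(x-\nabla F(x)/L)$ is non-expansive. Since $x_S^\star=\mathbf{prox}_{r/L}(x_S^\star-\nabla F(x_S^\star)/L+\xi/L)$, we have $\|x_S^\star-\mathcal Tx_S^\star\|\le\|\xi\|/L$. Hence $L\|x_S-\hat x\|\le2Ld_S+\|\xi\|$. The vector

$$\hat\xi=L(x_S-\hat x)-\nabla F(x_S)+\nabla F(\hat x)$$

belongs to $\partial\Phi(\hat x)$. Its norm is at most $L\|x_S-\hat x\|$, because $I-\nabla F/L$ is non-expansive. As $L\le\mu_{S+1}$ and $S\ge1$, (C.1) gives $(\mathbb E\|\hat\xi\|^2)^{1/2}\le5\mu_1R$. This is the first bound in (11).

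Moreover, $\|\hat x-x^\star\|\le\|x_S-x^\star\|\le\sum_{s=0}^Sd_s$, whose root mean square is at most $4R/3$. The second bound follows from $\Phi(\hat x)-\Phi^\star\le\|\hat\xi\|\,\|\hat x-x^\star\|$ and Cauchy–Schwarz.

**Cost.** While $h_s<1$, the parameter $\mu_s$ doubles. These stages use $O(\sum_s1/h_s)=O(1/h_1)=O(k)$ epochs. Once $h_s\ge1$, a stage uses $84$ epochs and $h_{s+1}^2=2(h_s^2)^{5/4}$. Since $h_S^2<L\beta<n$, there are $O(\log\log n)$ such stages. The cold start and the last step add $J+2$ passes. ∎

## D Proof of Theorem 3

In this appendix, $\lesssim$ hides absolute constants that do not depend on $c_0$. Put $\eta=\alpha/n$, $\lambda=\eta L$ and $q=1+1/n$. We take $c_0\le1/10$, so that $1/n\le\lambda\le c_0$ and $n\ge10$.

Condition on the table $\boldsymbol z$ at the start of an epoch. Label the iterates of this epoch, before damping, as $x^0=\bar z,x^1,\dots,x^n$. The functions $\varphi_i(x)=f_i(x)+\langle z_i-x^0,x\rangle/\alpha$ have average $F$, and (13) becomes

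$$x^t=x^{t-1}+\tfrac1n(x^{t-1}-x^0)-\eta G_t,\qquad G_t=\nabla\varphi_{\tau(t)}(x^{t-1}).\tag{D.1}$$

With $b=2e^{14}$, define the convex functions

$$H(x)=\min_u\{\alpha(F(u)-F^\star)+b\|x-u\|^2\},\qquad W(\boldsymbol z)=\frac1{n^2}\min_u\sum_i\|z_i-z_i^\star-u\|^2.$$

Write $H=H(x^0)$, $W=W(\boldsymbol z)$ and $V=W+\lambda H$. Let $w$ attain the minimum in $H(x^0)$, and put $\delta=\|x^0-w\|$. Then

$$H=\alpha(F(w)-F^\star)+b\delta^2,\qquad\alpha\|\nabla F(w)\|=2b\delta,\qquad W=\eta^2\sum_i\|\nabla\varphi_i(x^\star)\|^2.$$

Let $D_i(x)=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle$. These functions are non-negative and have average $F-F^\star$. Inequality (2), smoothness and Young's inequality give

$$\|\nabla D_i(x)\|^2\le2LD_i(x),\qquad D_i(x)\le2D_i(x')+L\|x-x'\|^2.\tag{D.2}$$

Since $\nabla\varphi_i(x)=\nabla\varphi_i(x^\star)+\nabla D_i(x)$, the variance $\sigma^2(x)=\frac1n\sum_i\|\nabla\varphi_i(x)-\nabla F(x)\|^2$ obeys

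$$\eta^2\sigma^2(x)\le2W/n+4\lambda\eta(F(x)-F^\star).\tag{D.3}$$

### D.1 A deterministic path

Let $m^0=x^0$ and $m^t=m^{t-1}+\frac1n(m^{t-1}-x^0)-\eta\nabla F(m^{t-1})$. By smoothness and convexity, for every $u$,

$$\begin{aligned}2\eta(F(m^t)-F(u))\le{}&\|m^{t-1}-u\|^2-\|m^t-u\|^2-(1-\lambda)\|m^t-m^{t-1}\|^2\\&+\tfrac2n\langle m^{t-1}-x^0,m^t-u\rangle.\end{aligned}\tag{D.4}$$

Write $\Delta_j=m^j-m^{j-1}$. Taking $u=m^{j-1}$ at step $j$ gives

$$\alpha(F(m^j)-F(m^{j-1}))\le\langle m^{j-1}-x^0,\Delta_j\rangle-\tfrac{3n}4\|\Delta_j\|^2.$$

Sum over $s<j\le t$. We have $\sum_j\langle m^{j-1}-m^s,\Delta_j\rangle\le\frac12\|m^t-m^s\|^2$ and $n\sum_j\|\Delta_j\|^2\ge\|m^t-m^s\|^2$. Hence

$$\alpha(F(m^t)-F(m^s))\le\langle m^s-x^0,m^t-m^s\rangle-\tfrac14\|m^t-m^s\|^2\le\|m^s-x^0\|^2.\tag{D.5}$$

We claim that

$$\alpha(F(m^t)-F(w))\le\frac{bn}{2t}\delta^2\qquad(t\in[n]).\tag{D.6}$$

Call the left side $\varepsilon$; we may assume $\varepsilon\ge0$. Put $X_s=\|m^s-w\|^2+\delta^2$, so that $\|m^s-x^0\|^2\le2X_s$. By (D.5), $\alpha(F(m^s)-F(w))\ge\varepsilon-2X_s$ for $s\le t$. Inserting this in (D.4) at step $s$ with $u=w$ gives

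$$(1-5/n)X_s+2\varepsilon/n\le(1+2/n)X_{s-1}.$$

As $n\ge10$, it follows that $X_s+2\varepsilon/n\le(1+14/n)X_{s-1}$. Iterating gives $2\varepsilon t/n\le e^{14}X_0=b\delta^2$, which is (D.6).

Non-expansiveness of $I-\eta\nabla F$ gives $\|m^t-w\|\le q\|m^{t-1}-w\|+(1+2b)\delta/n$. Hence $\|m^t-w\|\lesssim\delta$ for $t\le n$. We also have

$$\eta(F(m^{t-1})-F^\star)\le\frac{2H}t\quad(t\in[n]),\qquad\eta\sum_{t=1}^n(F(m^{t-1})-F^\star)\lesssim H.\tag{D.7}$$

For $t\ge2$ the first bound follows from (D.6). For $t=1$ it follows by averaging (D.2) with $x=x^0$ and $x'=w$. The second bound follows by summing (D.4) with $u=w$ and adding the first bound at $t=1$.

### D.2 Tracking the path

Let $\sigma_t=\sigma(m^{t-1})$. By (D.3) and (D.7), $\eta^2\sigma_t^2\le8V/t$ and $\sum_t\eta^2\sigma_t^2\lesssim V$. With $i=\tau(t)$, the error $\zeta^t=x^t-m^t$ satisfies

$$\zeta^t=q\zeta^{t-1}-\eta Y_t-\eta e_{t,i},$$

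where $Y_t=\nabla f_i(x^{t-1})-\nabla f_i(m^{t-1})$ and $e_{t,i}=\nabla\varphi_i(m^{t-1})-\nabla F(m^{t-1})$. By (2), $\|Y_t\|^2\le L\langle Y_t,\zeta^{t-1}\rangle$. Expanding the square therefore gives

$$\|\zeta^t\|^2\le q^2\|\zeta^{t-1}\|^2-2q\eta\langle e_{t,i},\zeta^{t-1}\rangle+2\eta^2\|e_{t,i}\|^2.$$

For each $t$, the vectors $e_{t,1},\dots,e_{t,n}$ are deterministic with sum zero, so Lemma 1 applies. Let $\varrho^2=\max_t\mathbb E\|\zeta^t\|^2$. Using $q^{2n}\le e^2$ and $\sum_t(t(n-t+1))^{-1/2}\le4$, we get $\varrho^2\lesssim\varrho\sqrt V+V$. Thus $\varrho^2\lesssim V$, and

$$\mathbb E\|x^t-w\|^2+\mathbb E\|x^t-x^0\|^2\lesssim\delta^2+V.\tag{D.8}$$

Choosing $u=m^n$ in the definition of $H(x^n)$ and using (D.6) gives

$$\mathbb EH(x^n)\le H-\tfrac b2\delta^2+b\varrho^2\le H-\delta^2+O(V).\tag{D.9}$$

### D.3 The distance and the table

Let $\omega_t=q^{n-t}\in[1,e]$. For fixed $u$, put $I_t=\|x^t-u\|^2-\|x^0-u\|^2$. By (D.1),

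$$I_t=qI_{t-1}+\tfrac1n\|x^{t-1}-x^0\|^2+\|x^t-x^{t-1}\|^2-2\eta\langle G_t,x^{t-1}-u\rangle.$$

Unrolling this recursion gives

$$\|x^n-u\|^2+2\eta\sum_t\omega_t\langle G_t,x^{t-1}-u\rangle=\|x^0-u\|^2+Z,\tag{D.10}$$

where $Z=\sum_t\omega_t\big(\frac1n\|x^{t-1}-x^0\|^2+\|x^t-x^{t-1}\|^2\big)$. Define

$$\mathcal D=\eta\sum_t\mathbb ED_{\tau(t)}(x^{t-1}),\qquad U=\eta^2\sum_t\mathbb E\|G_t\|^2.$$

By (D.2), $U\le2W+4\lambda\mathcal D$. By (D.1) and (D.8), $\mathbb EZ\lesssim\delta^2+V+U$.

For $i=\tau(t)$, convexity of $D_i$ gives

$$D_i(x^{t-1})\le D_i(w)+\langle G_t,x^{t-1}-w\rangle-\langle\nabla\varphi_i(x^\star),x^{t-1}-w\rangle.$$

Sum with weights $\eta\omega_t$ and take expectations. The three terms are bounded as follows.

- The first contributes $O(H)$.
- The second contributes at most $(\delta^2+\mathbb EZ)/2$, by (D.10) with $u=w$.
- The third contributes $O(\sqrt{W(\delta^2+V)})$, by Lemma 1 and (D.8).

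Hence $\mathcal D\lesssim H+W+\lambda\mathcal D$. For small enough $c_0$, this yields

$$\mathcal D\lesssim H+W,\qquad U\lesssim V,\qquad\mathbb EZ\lesssim\delta^2+V.\tag{D.11}$$

Next, convexity of $\varphi_i$ gives

$$\langle G_t,x^{t-1}-x^\star\rangle\ge\varphi_i(w)-\varphi_i(x^\star)+\langle\nabla\varphi_i(w),x^{t-1}-w\rangle.$$

By Lemma 1, the mean of the right side is at least

$$F(w)-F^\star-\Big(\|\nabla F(w)\|+\frac{\sigma(w)}{\sqrt{n-t+1}}\Big)\big(\mathbb E\|x^{t-1}-w\|^2\big)^{1/2}.$$

Here $\alpha\|\nabla F(w)\|=2b\delta$, and $n\eta^2\sigma^2(w)\le4V$ by (D.3). So (D.10) with $u=x^\star$, together with (D.8) and (D.11), gives

$$\mathbb E\|x^n-x^\star\|^2\le\|x^0-x^\star\|^2-2H+O(\delta^2+V).\tag{D.12}$$

Finally, the new table satisfies $\hat z_i-z_i^\star-(x^0-x^\star)=x^{t-1}-x^0-\alpha\nabla D_i(x^{t-1})$ for $i=\tau(t)$. By (D.2), (D.8), (D.11) and $1/n\le\lambda$,

$$\mathbb EW(\hat{\boldsymbol z})\lesssim(\delta^2+V)/n+\lambda\mathcal D\lesssim\lambda(H+W).\tag{D.13}$$

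### D.4 The potential

Let $K\ge1$ bound the hidden constants in (D.9), (D.12) and (D.13), and put $K'=K+K^2+2$. Define the convex function

$$\mathcal L(\boldsymbol z)=\|\bar z-x^\star\|^2+KH(\bar z)+K'W(\boldsymbol z).$$

The mean of $\hat{\boldsymbol z}$ is $x^n$. When the three estimates are added, the $\delta^2$ terms cancel, leaving

$$\mathbb E\mathcal L(\hat{\boldsymbol z})\le\mathcal L(\boldsymbol z)-\big(2-\lambda(K+K^2+KK')\big)(H+W).$$

For small enough $c_0$, the bracket is at least $1$. Convexity then gives

$$\mathbb E\mathcal L\big((1-\theta)\boldsymbol z+\theta\hat{\boldsymbol z}\big)\le\mathcal L(\boldsymbol z)-\theta(H+W).\tag{D.14}$$

Since $H(x)\le b\|x-x^\star\|^2$, the initial potential is $O(R^2+\|\boldsymbol z^0-\boldsymbol z^\star\|^2/n^2)$.

**Strongly convex case.** We have $H\ge\frac{\alpha\mu}2\|w-x^\star\|^2+\delta^2\ge\frac14\min\{1,\alpha\mu\}\|x^0-x^\star\|^2$. Hence $\min\{1,\alpha\mu\}\mathcal L(\boldsymbol z)\lesssim H+W$. After decreasing $c_0$ if necessary, (D.14) gives the linear rate.

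**Convex case.** Fix $j<t$. Let $x'$ be the iterate $x^{t-1}$ produced when $\tau(j)$ and $\tau(t)$ are exchanged. Then $(x',\tau(j))$ has the same law as $(x^{t-1},\tau(t))$.

The two runs agree before step $j$, and their gradients at step $j$ have the same law. In steps $j+1,\dots,t-1$ they apply the same $q$-Lipschitz maps. Therefore $\mathbb E\|x^{t-1}-x'\|^2\le4e^2\eta^2\mathbb E\|G_j\|^2$, and (D.2) gives

$$\mathbb ED_{\tau(j)}(x^{t-1})\le2\,\mathbb ED_{\tau(t)}(x^{t-1})+4e^2L\eta^2\mathbb E\|G_j\|^2.$$

For $j\ge t$, the left side equals $\mathbb ED_{\tau(t)}(x^{t-1})$ by symmetry. Averaging over $j\in[n]$ and summing over $t$ yields

$$\eta\sum_{t=1}^n\mathbb E[F(x^{t-1})-F^\star]\le2\mathcal D+4e^2\lambda U\lesssim H+W.$$

By (D.14), the expectations of $H+W$ over all epochs sum to at most $\mathcal L(\boldsymbol z^0)/\theta$. Summing over $k$ epochs and dividing by $\alpha k$ completes the proof. ∎

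## E Proof of Theorem 4

**The instance.** For $u\in\mathbb R^{4k}$, let

$$a(u)=(u_1-1)^2+\sum_{j=1}^{2k-1}(u_{2j}-u_{2j+1})^2+(1-\rho)u_{4k}^2,\qquad b(u)=\sum_{j=1}^{2k}(u_{2j-1}-u_{2j})^2.$$

Both functions are convex and $4$-smooth. The variable $x$ has one block $x_{S,T}\in\mathbb R^{4k}$ for each ordered pair of disjoint $m$-element subsets $S,T\subset[n]$. Define

$$f_i(x)=\frac\mu2\|x\|^2+\frac{L-\mu}4\Big(\sum_{(S,T):\,i\in S}a(x_{S,T})+\sum_{(S,T):\,i\in T}b(x_{S,T})\Big).$$

Each block occurs at most once in the parentheses, so $f_i$ is $L$-smooth and $\mu$-strongly convex.

On each block, $F$ equals $\frac\mu2\big(\|u\|^2+\frac{\kappa_m-1}4(a(u)+b(u))\big)$. With the conventions $u_0=1$ and $u_{4k+1}=\rho u_{4k}$, the optimality conditions read

$$u_j+\tfrac{\kappa_m-1}4(2u_j-u_{j-1}-u_{j+1})=0\qquad(1\le j\le4k).$$

They are solved by $u_j=\rho^j$, because $\rho+1/\rho=2+4/(\kappa_m-1)$. So all blocks of $x^\star$ equal $(\rho,\rho^2,\dots,\rho^{4k})$.

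**Slow blocks.** Fix any order $\pi$. Call a block *slow* if all of $S$ precedes all of $T$ in $\pi$. Each $2m$-element set has exactly one such splitting. The fraction of slow blocks is therefore $\binom{2m}m^{-1}\ge2\cdot4^{-m}$.

Suppose that, at the start of an epoch, all gradients seen so far are supported on the first $2l$ coordinates of a slow block. Visits to $S$ can extend this support only to coordinate $2l+1$. The later visits to $T$ can extend it only to coordinate $2l+2$. Other visits add nothing.

After $k$ epochs, the last $2k$ coordinates of every slow block of the output are thus zero. They carry a fraction $\rho^{4k}/(1+\rho^{4k})\ge\rho^{4k}/2$ of the squared norm of that block of $x^\star$. Summing over slow blocks gives $\|x-x^\star\|^2\ge4^{-m}\rho^{4k}R^2$, for every $\pi$.

**The complexity bound.** Take $m=\min\{\lfloor n/2\rfloor,\lfloor\log_{16}(1/\epsilon)\rfloor\}$, so that $4^{-m}\ge\sqrt\epsilon$. Accuracy $\epsilon R^2$ then forces $\rho^{4k}\le\sqrt\epsilon$. For $\kappa\ge n+1$ we have $\kappa_m\ge\max\{3,m\kappa/n\}$, and hence $\log(1/\rho)\le2/(\sqrt{\kappa_m}-1)\le5/\sqrt{\kappa_m}$. Therefore

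$$k\ge\frac1{40}\sqrt{\frac{m\kappa}n}\,\log\frac1\epsilon.\qquad∎$$
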